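\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathscr{A}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cJ}{\mathscr{J}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cY}{\mathscr{Y}}
\newcommand{\cZ}{\mathscr{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathbb{V}}
\newcommand{\szero}{\emptyset}
\newcommand{\reject}{\mathsf{REJECT}}
\newcommand{\cst}{C_{\mathrm{stoch,auth}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Overwritability of Order One Half and Authentication against a Myopic Adversary}
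\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study keyless authentication with stochastic codes over a finite-alphabet arbitrarily varying channel. The adversary sees the whole transmission through a noisy channel $U$ before choosing the states. The capacity is known to vanish if the channel is $U$-overwritable, and Bakshi and Kosut showed that it is positive if the channel is not $U$-distribution overwritable. Between these two conditions we place a scale of single-letter conditions, overwritability of order $\lambda\in(0,1]$, and we determine exactly which of them are forced by zero capacity. Every channel that is not overwritable of order $1/2$ has positive capacity, and for each $\lambda>1/2$ the corresponding statement is false. The new criterion contains that of Bakshi and Kosut. For every fixed $k$, it also applies to channels that the $k$-letter version of their criterion misses. It gives the exact positivity threshold for one family of binary-input channels, and the asymptotically exact threshold for a second family as the adversary's observation becomes weak. The proof builds the input distribution and the receiver's test from one codebook with heavy-tailed weights. We do not show that the criterion is necessary for general channels.
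\end{abstract}

\section{Introduction}

A transmitter wishes to send a message over a channel that may be under attack, and it shares no key with the receiver. If the channel is undisturbed, the receiver must recover the message. If the channel is attacked, the receiver may reject the transmission, but must not accept a wrong message.

We model the channel as a \emph{myopic arbitrarily varying channel} (myopic AVC). The adversary observes the entire codeword through a memoryless channel $U_{Z|X}$ and then chooses the state sequence of the main channel $W_{Y|X,S}$. Without an adversary, the state is always $\szero$. The transmitter may randomize privately. We ask for which finite-alphabet pairs $(W,U)$ the resulting capacity $\cst$ is positive.

\subsection{Related work}

For reliable communication over AVCs we refer to~\cite{CN88}, and for myopic jammers to~\cite{Sar10,DJL15}. Information-theoretic authentication was developed with shared keys in~\cite{Sim84}, and with correlated sources or noisy channels in~\cite{Mau97,TL18}. Kosut and Kliewer~\cite{KK18} showed that, against an adversary with no observation, the authentication capacity of an AVC is zero exactly when the channel is \emph{overwritable}.

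Myopic adversaries were brought into this problem in~\cite{BKKGY19,BGKKY20}. By~\cite{BKKGY19}, the capacity vanishes if the channel is \emph{$U$-overwritable}, meaning that one memoryless strategy imitates a chosen symbol whatever the input is. Bakshi and Kosut~\cite[Theorem~2]{BK23} proved that $\cst>0$ unless the channel is \emph{$U$-distribution overwritable}. In this weaker condition, the strategy may depend on the distribution of the adversary's observation.

The extended paper~\cite[Theorem~VIII.5]{BBKGKY} shows that $\cst>0$ if and only if a $k$-letter version of $U$-distribution overwritability fails for some $k$. It also gives a channel on which raising $k$ helps. This characterization involves all blocklengths, and its authors conjecture that it reduces to the failure of $U$-overwritability. To our knowledge, the condition of~\cite{BK23} has remained the best general single-letter sufficient condition. A single-letter characterization is known for a different adversary, who observes past channel outputs~\cite{BPDK26}.

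\subsection{Our contribution}

We state the results here and give formal definitions in Sections~\ref{sec:model}, \ref{sec:order} and~\ref{sec:examples}. All alphabets are finite. Let $T_{x'}=W(\cdot|x',\szero)$ denote the undisturbed output distribution of a symbol $x'$.

\subsubsection{A weaker sufficient condition}
Suppose that the adversary prepares a strategy $Q_{S|Z}$ for an anticipated observation distribution $\nu$. The condition of~\cite{BK23} constrains $Q$ only on input distributions that produce exactly $\nu$. We show that zero capacity constrains the same $Q$ on \emph{all} input distributions. Overwritability of order $\lambda$ (Definition~\ref{def:order}) asks that, for each $x'$ and $\nu$, some $Q$ satisfy
\begin{equation}\label{eq:main}
\sum_{z,s}Q(s|z)\,\nu(z)^{1-\lambda}\Big(\sum_{x,y}P(x)U(z|x)W(y|x,s)g(y)\Big)^{\lambda}\le 1
\end{equation}
for every input distribution $P$ and every admissible $g$. The admissible functions include all $g\ge0$ with mean at most one under $T_{x'}$. Order one is the same as $U$-overwritability, and the condition weakens as $\lambda$ decreases. At every order it implies $U$-distribution overwritability.

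\begin{theorem}\label{thm:main}
If $(W,U)$ is not overwritable of order $1/2$, then $\cst>0$.
\end{theorem}

The following consequences are easier to apply.

\begin{corollary}\label{cor:tests}
Suppose that $\cst=0$. For every $x'\in\cX$ and $\nu\in\PP(\cZ)$ there is a strategy $Q_{S|Z}$ with the following property. For every $P\in\PP(\cX)$, the variables $(X,Z,S,Y)\sim PUQW$ satisfy
\begin{equation}\label{eq:div}
D(P_Y\|T_{x'})\le D(P_Z\|\nu).
\end{equation}
If $P_Z=\nu$, they also satisfy, for all $a:\cX\to\R$ and $b:\cY\to\R$,
\begin{equation}\label{eq:cov}
4\Cov\big(a(X),b(Y)\big)\le\Var\big(\E[a(X)+b(Y)\mid Z,S]\big).
\end{equation}
\end{corollary}

The theorem of Bakshi and Kosut is the case of~\eqref{eq:div} in which the right side is zero. In general, \eqref{eq:div} is a comparison of the ``less noisy'' type~\cite{KM77}.

\subsubsection{Optimality of the order}
Theorem~\ref{thm:main} is the strongest true statement on this scale.

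\begin{theorem}\label{thm:sharp}
For every $\lambda\in(1/2,1]$ there is a channel with $|\cX|=2$, $|\cZ|=3$, $|\cY|=4$ and $|\cS|=5$ that has $\cst=0$ and is not overwritable of order $\lambda$.
\end{theorem}

The conjecture of~\cite{BBKGKY} amounts to saying that zero capacity forces order one. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, the orders that it forces are exactly those at most $1/2$.

\subsubsection{Positivity thresholds}
We compare the criteria on a family that we call \emph{trace channels} (Definition~\ref{def:trace}). The adversary can replace the transmitted bit, but doing so leaves a trace of the true bit, of strength $\delta$, in a second output. The adversary's observation is unerased with probability $q$, and is then correct with probability $(1+\rho)/2$.

\begin{theorem}\label{thm:trace}
Consider the trace channel with $\delta,q\in(0,1]$ and $\rho\in(0,1)$.
\begin{enumerate}
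\item[(a)] Let $q=1$. If $\delta\le\rho$, then $\cst=0$. If $\delta>\rho$, the channel is not overwritable of order $1/2$, and so $\cst>0$.
\item[(b)] Let $q=1/4$. If $\delta/\rho\le 3/(8+\rho)$, then $\cst=0$. If $\delta/\rho>(3-\rho)/(8-4\rho)$, the channel is not overwritable of order $1/2$, and so $\cst>0$. Both bounds tend to $3/8$ as $\rho\to0$.
\item[(c)] The channel is always $U$-distribution overwritable. It is $k$-letter $U$-distribution overwritable whenever $k\delta\le2/5$.
\end{enumerate}
\end{theorem}

Thus the criterion of~\cite{BK23} applies to no member of this family. Taking $q=1$ and $\delta=2\rho=2/(5k)$ shows that no fixed level of the hierarchy in~\cite{BBKGKY} subsumes Theorem~\ref{thm:main}. For general channels we obtain
\[
U\text{-overwritable}\ \Rightarrow\ \cst=0\ \Rightarrow\ \text{overwritable of order }\tfrac12\ \Rightarrow\ U\text{-distribution overwritable}.
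\]
We do not claim that the middle implication can be reversed, and a general single-letter characterization of positivity remains open.

\section{Model and Notation}\label{sec:model}

\paragraph*{Notation}
$\PP(\cA)$ is the set of probability distributions on $\cA$, and $[N]=\{1,\dots,N\}$. We write $D$ for relative entropy and $\TV$ for half the $\ell_1$ distance. Logarithms are natural. For a distribution $T$ and a function $g$, we put $T(g)=\sum_yT(y)g(y)$. A superscript $k$ on a channel or a distribution denotes its $k$-fold product.

\paragraph{Channel}
We use the model of~\cite{BK23}. A myopic AVC consists of channels $W:\cX\times\cS\to\cY$ and $U:\cX\to\cZ$ on finite alphabets, together with a state $\szero\in\cS$. An adversarial strategy is a kernel $Q_{S^n|Z^n}$. If the input has distribution $P$, the joint distribution is
\begin{equation}\label{eq:joint}
P(x^n)\,U^n(z^n|x^n)\,Q(s^n|z^n)\,W^n(y^n|x^n,s^n).
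\end{equation}
For $n=1$ we abbreviate this to $PUQW$, and write $P_Y$ and $P_Z$ for its marginals.

\paragraph{Codes and error probability}
An $(N,n)$-authentication code has a stochastic encoder $P_{X^n|M}$ on the messages $[N]$ and a decoder $\Phi:\cY^n\to[N]\cup\{\reject\}$. It achieves error probability $\epsilon$ if, for every $m\in[N]$,
\begin{align*}
\Pr(\Phi(Y^n)\ne m\mid m\text{ sent},\,S^n=\szero^n)&\le\epsilon,\\
\sup_{Q_{S^n|Z^n}}\Pr(\Phi(Y^n)\notin\{m,\reject\}\mid m\text{ sent})&\le\epsilon.
\end{align*}

\paragraph{Capacity}
$\cst$ is the supremum of the rates $R$ such that, for each $\epsilon>0$, some sequence of $(N_n,n)$-authentication codes achieves error probability $\epsilon$ and has $\liminf_n\frac1n\ln N_n\ge R$.

\paragraph{Earlier overwritability conditions}
The channel is \emph{$U$-overwritable} if for every $x'$ there is a $Q_{S|Z}$ that gives $P_Y=T_{x'}$ for all $P\in\PP(\cX)$. It is \emph{$U$-distribution overwritable} if for every $x'$ and $\nu\in\PP(\cZ)$ there is a $Q_{S|Z}$ that gives $P_Y=T_{x'}$ for all $P$ with $P_Z=\nu$. By the \emph{$k$-letter} version we mean the same condition for the product channel $(W^k,U^k)$.

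\section{From Separating Tests to Authentication Codes}\label{sec:tests}

For $P\in\PP(\cX^k)$ and $f:\cY^k\to\R$, define
\[
F_{P,f}(z^k,s^k)=\sum_{x^k,y^k}P(x^k)\,U^k(z^k|x^k)\,W^k(y^k|x^k,s^k)\,f(y^k).
\]
This expression is bilinear in $(P,f)$, and it factors over coordinates when $P$ and $f$ do.

\begin{definition}[Separating test]
A tuple $(k,x',P,f)$ is a \emph{separating test} if
\begin{equation}\label{eq:sep}
\sum_{z^k}\min_{s^k}F_{P,f}(z^k,s^k)>T_{x'}^k(f).
\end{equation}
\end{definition}

The left side of~\eqref{eq:sep} is the smallest mean of $f(Y^k)$ that an adversary can produce from the input $X^k\sim P$. The right side is its mean when $x'$ is sent $k$ times without interference.

\begin{lemma}\label{lem:code}
If a separating test exists, then $\cst>0$.
\end{lemma}

This is the overlapping-sets construction of~\cite{BK23} applied to blocks, as in the multi-letter result of~\cite{BBKGKY}. Appendix~\ref{app:code} gives a short direct proof that does not use the reduction to authentication tags.

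Our task is to construct a separating test from single-letter information. The tool is the following lemma. It reweights a distribution so that each of many averages is nearly attained by a single term. The random weights in its proof are those of precision sampling, due to Andoni, Krauthgamer and Onak~\cite{AKO11}.

\begin{lemma}\label{lem:weights}
Let $\cJ$ be a set of $L$ elements, let $\pi\in\PP(\cJ)$, and let $u_1,\dots,u_K:\cJ\to[0,\infty)$. There is an $\omega\in\PP(\cJ)$ such that
\[
\max_{j\in\cJ}\,\omega(j)u_i(j)\ \ge\ \frac{\sum_j\pi(j)u_i(j)}{2(1+\ln L)(1+\ln(3K))}\qquad\text{for all }i\in[K].
\]
\end{lemma}

\begin{proof}
Discard the functions of mean zero under $\pi$ and scale the others to have mean one. Put $h=1+\ln(3K)$. Let $w_j=\min\{L,1/\zeta_j\}$, where the $\zeta_j$ are independent and uniform on $(0,1]$. Then $w_j\ge1$, $\Pr(w_j\ge t)=1/t$ for $t\in[1,L]$, and $\E w_j=1+\ln L$.

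Fix $i$ and write $p_j=\pi(j)u_i(j)$, so that $\sum_jp_j=1$. We claim that
\begin{equation}\label{eq:miss}
\Pr\Big(\max_jw_jp_j<1/h\Big)\le\frac1{3K}.
\end{equation}
If some $p_j\ge1/h$, the probability is zero. Otherwise, consider the indices with $p_j\ge1/(hL)$. Their values $p_j$ sum to at least $1-1/h$. Each of them satisfies $w_jp_j\ge1/h$ with probability $hp_j$, independently of the others. All of them fail with probability at most $e^{-(h-1)}$, which proves~\eqref{eq:miss}.

By Markov's inequality, $\Omega=\sum_jw_j\pi(j)$ exceeds $2(1+\ln L)$ with probability at most $1/2$. Since $1/2+1/3<1$, some realization avoids both this event and the events in~\eqref{eq:miss} for all $i$. Take $\omega(j)=w_j\pi(j)/\Omega$.
\end{proof}

\section{Overwritability of Fractional Order}\label{sec:order}

Call $g:\cY\to\R$ \emph{admissible for $x'$} if $T_{x'}(g)\le1$ and $\sum_yW(y|x,s)g(y)\ge0$ for all $x$ and $s$. For such $g$ we have $T_{x'}(g)\in[0,1]$, and $F_{P,g}\ge0$ for every $P\in\PP(\cX)$.

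\begin{definition}[Overwritability of order $\lambda$]\label{def:order}
Let $\lambda\in(0,1]$. The channel $(W,U)$ is \emph{overwritable of order $\lambda$} if, for every $x'\in\cX$ and $\nu\in\PP(\cZ)$, there is a strategy $Q_{S|Z}$ such that
\[
\Psi_\lambda(Q;P,g)\triangleq\sum_{z,s}Q(s|z)\,\nu(z)^{1-\lambda}F_{P,g}(z,s)^\lambda\le1
\]
for all $P\in\PP(\cX)$ and all $g$ admissible for $x'$. Here $\nu(z)^0=1$.
\end{definition}

\begin{remark}\label{rem:order}
We have $\Psi_1(Q;P,g)=P_Y(g)$. Multiples of indicator functions show that this is at most one for all admissible $g$ only if $P_Y=T_{x'}$, and the converse is immediate. Hence order one is $U$-overwritability. For $\lambda<\lambda'$, Jensen's inequality under the distribution $\nu(z)Q(s|z)$ gives $\Psi_\lambda\le\Psi_{\lambda'}^{\lambda/\lambda'}$. Hence order $\lambda'$ implies order $\lambda$. Order $1/2$ is a first-order statement in finitely many real variables, so it is decidable for channels with rational entries.
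\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that Definition~\ref{def:order} fails for $\lambda=1/2$ at some $x'$ and $\nu$. By Lemma~\ref{lem:code}, it suffices to construct a separating test.

\paragraph*{Step 1. A finite family of witnesses}
For each $Q$ there is a pair $(P,g)$, with $g$ admissible, such that $\Psi_{1/2}(Q;P,g)>1$. The strategies form a compact convex set, and $\Psi_{1/2}$ is linear in $Q$. By compactness, there is a finite family $(P_a,g_a)_{a\in\cA}$ of such pairs with
\[
\min_Q\max_{a\in\cA}\Psi_{1/2}(Q;P_a,g_a)>1.
\]
By the minimax theorem, some $\pi\in\PP(\cA)$ satisfies
\[
\sigma\triangleq\min_Q\sum_a\pi(a)\Psi_{1/2}(Q;P_a,g_a)>1.
\]
Put $\varphi(z,s)=\sum_a\pi(a)\sqrt{F_{P_a,g_a}(z,s)}$. Then $\sigma=\sum_z\sqrt{\nu(z)}\min_s\varphi(z,s)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sigma}
\sum_z\min_s\varphi(z,s)^2\ge\sigma^2.
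\end{equation}

\paragraph*{Step 2. The weighted codebook}
Fix $k$. To each pair $(z^k,s^k)$ associate the function
\[
u_{z^k,s^k}(a^k)=\prod_{i=1}^k\sqrt{F_{P_{a_i},g_{a_i}}(z_i,s_i)},\qquad a^k\in\cA^k.
\]
Its mean under $\pi^k$ is $\prod_i\varphi(z_i,s_i)$. Apply Lemma~\ref{lem:weights} to these $(|\cZ||\cS|)^k$ functions. We obtain a single $\omega\in\PP(\cA^k)$ such that
\begin{equation}\label{eq:peak}
\max_{a^k}\,\omega(a^k)\,u_{z^k,s^k}(a^k)\ge\frac1{\Lambda_k}\prod_{i=1}^k\varphi(z_i,s_i)\qquad\text{for all }(z^k,s^k),
\end{equation}
where
\[
\Lambda_k=2\big(1+k\ln|\cA|\big)\big(1+\ln3+k\ln(|\cZ||\cS|)\big).
\]
We use these weights for both the input distribution and the test function:
\[
P(x^k)=\sum_{a^k}\omega(a^k)\prod_{i=1}^kP_{a_i}(x_i),\qquad
f(y^k)=\sum_{a^k}\omega(a^k)\prod_{i=1}^kg_{a_i}(y_i).
\]

\paragraph*{Step 3. Separation}
Each $T_{x'}(g_a)$ lies in $[0,1]$, so $T_{x'}^k(f)\le1$. By bilinearity,
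\[
F_{P,f}(z^k,s^k)=\sum_{a^k,b^k\in\cA^k}\omega(a^k)\,\omega(b^k)\prod_{i=1}^kF_{P_{a_i},g_{b_i}}(z_i,s_i).
\]
Admissibility makes every term nonnegative. Keep only the term in which $a^k$ and $b^k$ both equal a maximizer in~\eqref{eq:peak}. This gives
\[
F_{P,f}(z^k,s^k)\ge\Lambda_k^{-2}\prod_{i=1}^k\varphi(z_i,s_i)^2\qquad\text{for all }(z^k,s^k).
\]
The right side is a product, so by~\eqref{eq:sigma},
\[
\sum_{z^k}\min_{s^k}F_{P,f}(z^k,s^k)\ge\Lambda_k^{-2}\Big(\sum_z\min_s\varphi(z,s)^2\Big)^k\ge\frac{\sigma^{2k}}{\Lambda_k^2}.
\]
Since $\sigma>1$ and $\Lambda_k=O(k^2)$, this exceeds one for large $k$. For such $k$, the tuple $(k,x',P,f)$ is a separating test. \hfill$\square$

\begin{remark}
The transmitter draws the codeword $a^k$ privately, and the receiver sums its test over all codewords. The weight of the matching term therefore appears twice, which accounts for the exponent $1/2$. Lemma~\ref{lem:weights} ensures that, whatever the adversary observes and does, some matching term remains large. R\'enyi divergence of order $1/2$ also governs the positivity of secret-key capacity in the work of Gohari, G\"unl\"u and Kramer~\cite{GGK20}. There the eavesdropper is passive and the parties have authenticated two-way discussion.
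\end{remark}

\subsection{Divergence and covariance tests}

Corollary~\ref{cor:tests} follows from Theorem~\ref{thm:main} and the case $\lambda=1/2$ of the next lemma.

\begin{lemma}\label{lem:tests}
Let $\lambda\in(0,1)$, and let $Q$ satisfy Definition~\ref{def:order} for given $x'$ and $\nu$. Let $P\in\PP(\cX)$ and $(X,Z,S,Y)\sim PUQW$. Then
\begin{equation}\label{eq:divl}
\lambda D(P_Y\|T_{x'})\le(1-\lambda)D(P_Z\|\nu).
\end{equation}
Suppose further that $P_Z=\nu$. Then $P_Y=T_{x'}$. Moreover, for real random variables $a=a(X)$ and $b=b(Y)$, with $\hat a=\E[a\mid Z,S]$ and $\hat b=\E[b\mid Z,S]$,
\begin{equation}\label{eq:covl}
\Cov(a,b)\le\frac{1-\lambda}{2}\Var(\hat a+\hat b).
\end{equation}
If in addition $\lambda=1/2$, then
\begin{equation}\label{eq:resid}
\E\big[\Cov(a,b\mid Z,S)\big]\le\sqrt{\Var(\hat a)\Var(\hat b)}.
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:divl}, we may assume $D(P_Z\|\nu)<\infty$. Take $g>0$ with $T_{x'}(g)=1$. Almost surely, $F_{P,g}(Z,S)=P_Z(Z)\,\E[g(Y)\mid Z,S]$. Two applications of Jensen's inequality give
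\[
0\ge\ln\Psi_\lambda(Q;P,g)\ge\E\ln\frac{\nu(Z)^{1-\lambda}F_{P,g}(Z,S)^\lambda}{P_Z(Z)}\ge\lambda\,\E\ln g(Y)-(1-\lambda)D(P_Z\|\nu).
\]
The supremum of $\E\ln g(Y)$ over such $g$ is $D(P_Y\|T_{x'})$. This proves~\eqref{eq:divl}, and shows that $P_Z=\nu$ implies $P_Y=T_{x'}$.

Now let $P_Z=\nu$, and subtract the means from $a$ and $b$. For small $\varepsilon$, the function $P'=(1+\varepsilon a)P$ is a distribution and $g=1+\varepsilon b$ is admissible. Hence
\begin{align*}
1\ge\Psi_\lambda(Q;P',g)&=\E\Big[\big(1+\varepsilon(\hat a+\hat b)+\varepsilon^2\,\E[ab\mid Z,S]\big)^\lambda\Big]\\
&=1+\lambda\varepsilon^2\Big(\E[ab]-\frac{1-\lambda}2\,\E\big[(\hat a+\hat b)^2\big]\Big)+O(\varepsilon^3),
\end{align*}
which proves~\eqref{eq:covl}.

For $\lambda=1/2$, replace $a$ by $ta$ with $t>0$ in~\eqref{eq:covl}, and subtract $t\Cov(\hat a,\hat b)$ from both sides. The law of total covariance gives
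\[
4t\,\E\big[\Cov(a,b\mid Z,S)\big]\le\Var(t\hat a-\hat b)\le\Big(t\sqrt{\Var(\hat a)}+\sqrt{\Var(\hat b)}\Big)^2.
\]
Dividing by $4t$ and taking the infimum over $t$ proves~\eqref{eq:resid}.
\end{proof}

The divergence test shows that the positivity result of~\cite{KK18} persists under every sufficiently weak observation. The bound does not involve the alphabet sizes. Let
\[
\Delta=\max_{x'}\ \min_{Q_S\in\PP(\cS)}\ \max_x\ \TV\Big(\sum_sQ_S(s)W(\cdot|x,s),\,T_{x'}\Big).
\]
Thus $\Delta>0$ exactly when $W$ is not overwritable in the sense of~\cite{KK18}.

\begin{corollary}\label{cor:weak}
If the Shannon capacity $C_U$ of $U$, in nats, is less than $\Delta^2/2$, then $\cst>0$.
\end{corollary}

\begin{proof}
The capacity-achieving output distribution $\nu$ of $U$ satisfies $D(U(\cdot|x)\|\nu)\le C_U$ for all $x$~\cite{CK11}. Suppose that $\cst=0$. Fix $x'$ and take $Q$ from Corollary~\ref{cor:tests}. By~\eqref{eq:div} and Pinsker's inequality, the output distribution under $Q$ is within $\sqrt{C_U/2}$ of $T_{x'}$ for each input $x$. Replacing $Q$ by $Q_S=\sum_z\nu(z)Q(\cdot|z)$ changes that distribution by at most $\TV(U(\cdot|x),\nu)\le\sqrt{C_U/2}$. Hence $\Delta\le\sqrt{2C_U}$.
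\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[The $r$-overwritable BSC with an erasure observer]
In this family from~\cite{BK23}, the state $\szero$ gives a BSC$(p)$. A state $s\in\{0,1\}$ replaces the input by $s$ with probability $r$ and otherwise leaves it unchanged. The observation channel is a BEC$(u)$. Take $0<p<1/2$, $1-p\le r<1$ and $u<1$.

The distribution of $Z$ determines that of $X$. For any input distribution, the state $x'$ gives $\Pr(Y=x')\ge1-p$, and the opposite state gives $\Pr(Y=x')\le p$. Some mixture of the two produces $T_{x'}$. The channel is therefore $U$-distribution overwritable, and \cite[Theorem~2]{BK23} does not apply.

On the other hand, put $\eta=\min\{1-r,1-2p\}$. Every state has $W(1|1,s)-W(1|0,s)\ge\eta$, so $\Delta\ge\eta/2$. Corollary~\ref{cor:weak} gives $\cst>0$ whenever $(1-u)\ln2<\eta^2/8$.
\end{example}

\begin{definition}[Trace channel]\label{def:trace}
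Let $\delta,q\in(0,1]$ and $\rho\in(0,1)$. The alphabets are $\cX=\{\pm1\}$, $\cZ=\{-1,0,1\}$, $\cY=\{\pm1\}^2$ and $\cS=\{\szero\}\cup\{\pm1\}^2$. The observation channel is
\[
U(0|x)=1-q,\qquad U(z|x)=\frac{q(1+\rho xz)}2\quad\text{for }z=\pm1.
\]
Write the output as $Y=(Y_1,Y_2)$. In state $\szero$, we have $Y_1=x$ and $Y_2$ is uniform. In state $(s_1,s_2)$, we have $Y_1=s_1$ and $Y_2$ has mean $(\delta x+s_2)/2$.
\end{definition}

We use two facts about this channel.
\begin{enumerate}
\item[(F1)] If $P$ has full support and $P_Y=T_{x'}$, then $S\ne\szero$ almost surely. Indeed, since $\rho<1$, every possible observation is compatible with $X=-x'$. Any use of $\szero$ would then give $Y_1=-x'$ with positive probability.
\item[(F2)] Suppose that, for every $n$ and every input distribution, an adversary who avoids $\szero$ can choose $S_2^n$ so that $Y_2^n$ is uniform. Then $\cst=0$. Indeed, when $m$ is sent, the adversary does this and lets $S_1^n$ be an independent encoding of some $m'\ne m$. The output is distributed as an undisturbed transmission of $m'$. Every code with at least two messages thus has error probability at least $1/2$.
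\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:trace}(a)]
If $\delta\le\rho$, the memoryless strategy with $\E[S_2\mid Z]=-\delta Z/\rho$ makes $Y_2$ uniform for each input. By (F2), $\cst=0$.

Next suppose that the channel is overwritable of order $1/2$. We show that $\delta\le\rho$. Let $X$ have mean $\theta\in(0,1)$ and variance $v=1-\theta^2$. Apply Lemma~\ref{lem:tests} with $\nu=P_Z$, $a=X$ and $b=2Y_2$. Here $\hat a=\E[X\mid Z]$, which is affine in the binary variable $Z$. Therefore
\[
J\triangleq\Var(\hat a)=\frac{\Cov(X,Z)^2}{\Var(Z)}=\frac{\rho^2v^2}{1-\rho^2\theta^2}.
\]
By (F1), $\hat b=\delta\hat a+S_2$ and $\E[\Cov(a,b\mid Z,S)]=\delta(v-J)$. Since $P_Y=T_{x'}$, we have $\E b=0$. Thus $\E S_2=-\delta\theta$ and $\Var(S_2)=1-\delta^2\theta^2$. Inequality~\eqref{eq:resid} now gives
\[
\delta(v-J)\le\sqrt J\,\Big(\delta\sqrt J+\sqrt{1-\delta^2\theta^2}\Big).
\]
Divide by $v$ and let $\theta\to1$. Since $J/v\to0$ and $\sqrt J/v\to\rho/\sqrt{1-\rho^2}$, we obtain $\delta\sqrt{1-\rho^2}\le\rho\sqrt{1-\delta^2}$. This is equivalent to $\delta\le\rho$.
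\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}(b) and Theorem~\ref{thm:sharp}]
Let $q=1/4$ and $\tau=\delta/\rho$.

\emph{A bound at each order.} Suppose that the channel is overwritable of order $\lambda\in[1/2,1)$. Apply Lemma~\ref{lem:tests} with $X$ uniform, $\nu=P_Z$, $a=(2/\rho-\delta)X$ and $b=2Y_2$. We have $\E[X\mid Z]=\rho Z$ and $\E Z^2=\E|Z|=1/4$. By (F1), $\hat a+\hat b=2Z+S_2$, and this variable has mean zero. Put $c=\E[ZS_2]\ge-1/4$. Then
\[
\Cov(a,b)=(2-\delta\rho)(\tau+c),\qquad\Var(\hat a+\hat b)=2+4c.
\]
So~\eqref{eq:covl} reads $(2-\delta\rho)(\tau+c)\le(1-\lambda)(1+2c)$. The left side grows faster in $c$ than the right side, because $2-\delta\rho>1\ge2(1-\lambda)$. The inequality therefore also holds at $c=-1/4$. Using $\delta\le1$, we conclude that
\begin{equation}\label{eq:tau}
\tau\le\frac14+\frac{1-\lambda}{4-2\rho}.
\end{equation}
For $\lambda=1/2$, the right side equals $(3-\rho)/(8-4\rho)$. This proves the second assertion of (b).

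\emph{A matching attack.} Suppose that $\tau\le3/(8+\rho)$, and fix any distribution of $X^n$. The attack combines two known ideas. The adversary degrades its observation to a variable given which input and output are independent, as in the intrinsic information of Maurer and Wolf~\cite{MW99}. It then matches conditional distributions one symbol at a time, as the causal adversary of~\cite{BPDK26} does.

If $Z_i\ne0$, the adversary sets $V_i=Z_i$ and $\xi_i=-1$. If $Z_i=0$, it draws a fresh uniform sign $V_i$ and sets $\xi_i=1$. The map from $X_i$ to $(V_i,\xi_i)$ is a memoryless channel, with
\[
\Pr(V_i=v\mid X_i=x)=\frac{4+\rho xv}8,\qquad
\E[\xi_i\mid X_i=x,V_i=v]=\frac{2-\rho xv}{4+\rho xv}.
\]
Let $M_i=\E[V_i\mid V^{i-1}]$, so that $|M_i|\le\rho/4$. Put
\[
\gamma=\frac{\tau(16-\rho^2)}6,\qquad\beta=\frac{\tau(8+\rho^2)}6.
\]
Given $(V^n,\xi^n)$, the adversary draws the signs $S_{2,i}$ independently, with means $\gamma\xi_iV_i-\beta M_i$. These means lie in $[-1,1]$, because
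\[
\gamma+\frac{\beta\rho}4=\frac{\tau(64+8\rho-4\rho^2+\rho^3)}{24}\le\frac{\tau(8+\rho)}3\le1.
\]
For signs $x,v$ and $t=\rho xv$, we have the identity
\[
\delta x+\gamma v\,\frac{2-t}{4+t}=\tau v\Big(t+\frac{(4-t)(2-t)}6\Big)=\beta v.
\]
Given $(X^n,V^n)$, the variables $\xi_i$ are independent, and hence so are the outputs $Y_{2,i}$. By the identity,
\[
\E[2Y_{2,i}\mid X^n,V^n]=\beta(V_i-M_i).
\]
For every nonempty $A\subseteq[n]$ it follows that
\[
\E\prod_{i\in A}Y_{2,i}=(\beta/2)^{|A|}\,\E\prod_{i\in A}(V_i-M_i)=0.
\]
The last equality is obtained by conditioning on $V^{j-1}$, where $j=\max A$. So $Y_2^n$ is uniform, and (F2) gives $\cst=0$. This completes (b).

\emph{Optimality of the order.} Let $\lambda\in(1/2,1)$ and take $\tau=3/(8+\rho)$, so that $\cst=0$. As $\rho\to0$, we have $\tau\to3/8$, while the right side of~\eqref{eq:tau} tends to $(2-\lambda)/4<3/8$. For small $\rho$, the channel is therefore not overwritable of order $\lambda$. The case $\lambda=1$ follows from Remark~\ref{rem:order}. This proves Theorem~\ref{thm:sharp}.
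\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}(c)]
The rows of $U$ are linearly independent, and so are those of $U^k$. It therefore suffices to treat one input distribution at a time. The adversary sets $S_1^k$ equal to the sequence it wants to imitate, and it remains to make $Y_2^k$ uniform. For $k=1$, take $S_2$ independent of $Z$ with mean $-\delta\,\E X$.

Now let $k\delta\le2/5$. We work in the algebra $\R[t_1,\dots,t_k]/(t_1^2,\dots,t_k^2)$, with the submultiplicative norm given by the sum of the absolute values of the coefficients. The element $G=\E\prod_i(1+\delta X_it_i)$ satisfies
\[
\|G-1\|\le(1+\delta)^k-1\le e^{2/5}-1<1/2.
\]
By the geometric series, $G^{-1}=1+\sum_Ac_A\prod_{i\in A}t_i$ with $\sum_A|c_A|\le1$, where $A$ ranges over the nonempty subsets of $[k]$. Thus $2^{-k}\big(1+\sum_Ac_A\prod_{i\in A}s_i\big)$ is a probability distribution on $\{\pm1\}^k$, and its moments are the $c_A$. Draw $S_2^k$ from it, independently of the observation. Since $t_i^2=0$,
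\[
\E\prod_i(1+2Y_{2,i}t_i)=\E\prod_i(1+\delta X_it_i)(1+S_{2,i}t_i)=G\,G^{-1}=1.
\]
All nonconstant multilinear moments of $Y_2^k$ vanish, so $Y_2^k$ is uniform.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Increasing affine transformations of $f$ preserve~\eqref{eq:sep}, so we may assume $0\le f\le1$. Let $t=T_{x'}^k(f)$, and write the left side of~\eqref{eq:sep} as $t+\mu$. Then $\mu>0$ and $t+\mu\le1$. For $X^k\sim P$ and each $z^k$ of positive probability, put
\[
\psi(z^k)=\frac{\min_{s^k}F_{P,f}(z^k,s^k)}{\Pr(Z^k=z^k)}\in[0,1].
\]
Then $\E\psi(Z^k)=t+\mu$.

\paragraph*{The code}
Fix an integer $d\ge4^{4/\mu}$, and let $\ell$ be large. The number of words in $[d]^\ell$ that agree with a given word in more than $\mu\ell/4$ places is at most $2^\ell d^{\ell-\mu\ell/4}\le2^{-\ell}d^\ell$. A greedy choice thus gives at least $2^\ell$ words, any two of which agree in at most $\mu\ell/4$ places. Keep $N=\lfloor e^{\mu^2\ell/64}\rfloor$ of them, say $c_1,\dots,c_N$.

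The transmission consists of $d\ell$ blocks of length $k$, indexed by $[\ell]\times[d]$. Write $\mathbf Y_j$ and $\mathbf Z_j$ for the output and the observation in block $j$. Let $\cB_m=\{(i,c_m(i)):i\in[\ell]\}$. To send $m$, the encoder fills the blocks in $\cB_m$ with $x'$ and draws every other block independently from $P$. A candidate $\hat m$ \emph{passes} if
\[
\sum_{j\in\cB_{\hat m}}f(\mathbf Y_j)\le\ell(t+\mu/4).
\]
If exactly one candidate passes, the decoder outputs it. Otherwise it outputs $\reject$.

\paragraph*{The true message}
Without an adversary, the variables $f(\mathbf Y_j)$ for $j\in\cB_m$ are independent with mean $t$. By Hoeffding's inequality, $m$ fails to pass with probability at most $e^{-\mu^2\ell/8}$.

\paragraph*{A wrong message}
Fix any strategy, possibly the constant strategy $\szero$, and any $\hat m\ne m$. The set $\cJ=\cB_{\hat m}\setminus\cB_m$ satisfies $(1-\mu/4)\ell\le|\cJ|\le\ell$. The variables $\psi(\mathbf Z_j)$ for $j\in\cJ$ are independent with mean $t+\mu$. Except with probability $e^{-\mu^2\ell/32}$, we therefore have
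\[
\sum_{j\in\cJ}\psi(\mathbf Z_j)\ge|\cJ|(t+\mu)-\mu\ell/8.
\]
Now condition on all observations and all states. The factor $Q$ in~\eqref{eq:joint} becomes a constant, and the remaining factors split over blocks. The variables $f(\mathbf Y_j)$ for $j\in\cJ$ are thus conditionally independent, with conditional means at least $\psi(\mathbf Z_j)$. Except with probability $e^{-\mu^2\ell/32}$,
\[
\sum_{j\in\cJ}f(\mathbf Y_j)\ge\sum_{j\in\cJ}\psi(\mathbf Z_j)-\mu\ell/8.
\]
When both bounds hold, $f\ge0$ and $t+\mu\le1$ give
\[
\sum_{j\in\cB_{\hat m}}f(\mathbf Y_j)\ge(1-\mu/4)\,\ell\,(t+\mu)-\mu\ell/4\ge\ell(t+\mu/2),
\]
so $\hat m$ does not pass.

A union bound over the wrong messages shows that the code achieves error probability $e^{-\mu^2\ell/8}+2e^{-\mu^2\ell/64}$, which tends to zero as $\ell\to\infty$. Blocklengths that are not multiples of $dk$ are handled by padding with a fixed symbol. Hence $\cst\ge\mu^2/(64dk)>0$. \hfill$\square$

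\end{document}
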